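\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\calM}{\mathcal M}
\newcommand{\calO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\tJ}{\widetilde J}

\title{Pulsing and coexistence of optimal regimes in nonconcave stochastic advertising models with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study long-run optimal advertising of one or several products whose goodwill is a Volterra Ornstein--Uhlenbeck process. Controls are unconstrained, their cost is quadratic, and the revenue has a bounded Lipschitz gradient but need not be concave or symmetric. Suppose that at some price the static profit has finitely many maximizers, at least two. Suppose also that the impulse response $R$ of the goodwill is nonnegative with a nonincreasing tail, which we take convex if there are more than two maximizers. We prove that, for small noise, the long-run behaviour is decided by the number $\kappa=\liminf_{\ell\to\infty}(\log\ell)^{-1}\int_0^\infty(t\wedge\ell)R(t)dt$. If $\kappa=0$, the optimal stationary regime is unique, and a budget lying between the maximizers is best spent by recurrent pulsing. If $\kappa>0$, every ergodic regime that is optimal at a nearby price concentrates near a single maximizer. Then no ergodic regime is optimal for such a budget, and the demand for advertising jumps. If the maximizers are affinely independent, regimes near all of them are optimal at one price. The proof uses neither symmetry nor correlation inequalities.
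\end{abstract}

\textbf{Keywords:} \textit{Volterra Ornstein--Uhlenbeck process, ergodic control, optimal advertising, pulsing, phase transition}

\textbf{MSC 2020:} 93E20, 60H20, 90B60, 82B26

\section{Introduction}

Whether a firm should advertise steadily or in pulses is one of the oldest questions raised by the goodwill model of Nerlove and Arrow \cite{NA}. It becomes delicate when the market response is not concave, since alternating between two levels of effort may then beat their average; see \cite{Sas,MM,Fei}. Nonconcavity can also produce several optimal steady states, as in the growth model of Skiba \cite{Ski}. One expects noise to merge such states, because sooner or later it carries the system from one to another.

Advertising also has a carryover effect. Gozzi, Marinelli and Savin \cite{GMS} model it by a stochastic delay equation. Giordano and Yurchenko-Tytarenko \cite{GY} proposed instead to pass the control and the noise through the same kernel $K\in L^2_{\rm loc}(\R_+)$:
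\begin{equation}\label{model}
X^u(t)=X(0)+\int_0^tK(t-r)\big(\alpha u(r)-\beta X^u(r)\big)dr+\sigma\int_0^tK(t-r)dW(r),
\end{equation}
where $\alpha,\beta,\sigma>0$. They treat a reward that is linear in the goodwill by approximating $K$ with kernels that have a Markovian lift. Equations characterizing optimal controls for other rewards are given in \cite{AMP,BF,Fon}. Here we ask which kinds of memory change the nature of the optimal policy in the long run.

We allow $d\ge1$ products with a common scalar kernel, so that $X^u$, $u$ and $W$ take values in $\R^d$, and consider the problem
\begin{equation}\label{problem}
\frac1T\,\E\int_0^T\Big(f(X^u(t))-p\cdot u(t)-a_1|u(t)|^2\Big)dt\to\max,\qquad T\to\infty.
\end{equation}
The revenue $f$ has a bounded Lipschitz gradient, $p\in\R^d$ is the price of advertising and $a_1>0$. As in \cite{GY}, $u$ ranges over the space $L^2_a$ of all square integrable processes adapted to $W$. The \emph{impulse response} $R$ is the solution of $R=K-\beta K*R$, and we assume that $R\in L^1\cap L^2$ and $\int R>0$. When $R$ is nonnegative and eventually nonincreasing, put
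\[
\kappa=\liminf_{\ell\to\infty}\frac1{\log\ell}\int_0^\infty(t\wedge\ell)R(t)dt.
\]
For such responses we obtain the following alternative.
\begin{itemize}
\item[1)] If $\kappa=0$, the optimal stationary regime is unique for every $f$, $\sigma$ and $p$ (Theorem \ref{short}).
\item[2)] Let $\kappa>0$, and suppose that at a price $p_*$ the static profit has a finite set $S$ of at least two maximizers. If $|S|\ge3$, suppose also that $R$ is eventually convex. Then, for small $\sigma$ and $p$ near $p_*$, the goodwill in each ergodic optimal regime is close in mean to one point of $S$ (Theorem \ref{long}). Consequently, for a budget in $\operatorname{conv}S\setminus S$ and small noise, no ergodic regime is optimal, and the demand for advertising is discontinuous. If $S$ is affinely independent, at least $|S|$ ergodic regimes are optimal at one price (Theorem \ref{dichotomy}).
\end{itemize}
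The second statement is the main result. It applies to each kernel and each revenue in these classes. For instance, with a sufficiently steep logistic revenue, small noise and $K(t)=(1+t)^{-\gamma}$, $\gamma\ge0$, the demand jumps if and only if $0<\gamma\le2$.

Since the control and the noise share a kernel, the Bou\'e--Dupuis formula \cite{BD} identifies the value of \eqref{problem} with the free energy of a one-dimensional system. The closest earlier results therefore belong to statistical mechanics. For Ising chains with couplings $k^{-\gamma}$, order was proved by Dyson \cite{Dys} for $1<\gamma<2$ and by Fr\"ohlich and Spencer \cite{FS} for $\gamma=2$; see \cite{ABCW} for a unified contour proof and \cite{OS} for measures on Brownian paths. Uniqueness below the logarithmic threshold goes back to Berbee \cite{Ber}. Recently, Wang, Li, Chen and Yao \cite{WLCY} gave a criterion of the same logarithmic form for order in Ising ferromagnets, with no monotonicity assumption. Their model has pair interactions and a spin-flip symmetry. Transitions between phases unrelated by symmetry were obtained by Johansson \cite{J1,J2} for gases with power-law attraction, and in \cite{BCC} for reflection positive models close to mean field. Our system has unbounded path-valued spins, many-body interactions and any finite number of ground states. We assume no symmetry, reflection positivity or power law.

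The main step is a bound on the surface free energy of a time interval. We take the shortest interval that violates the bound and show that, on it, an excursion from the prevailing state can be cut out at a profit. The interval is then almost pure, so copies of it can be glued together cheaply, and this restores the bound. Moving pieces of a configuration instead of flipping them is an idea found in \cite{J1,J2}. Our excursions are selected by a variant of Riesz's rising sun lemma, and the passage from forbidden values to coexistence follows the scheme of \cite{KS}. The proof of uniqueness implements the energy--entropy argument of Thouless \cite{Tho,SS}, and it also gives an analogue of the jump inequality of \cite{ACCN}.

Section \ref{sec2} sets up the long-run problem. Section \ref{sec3} treats short memory and Section \ref{sec4} long memory. Section \ref{sec5} applies the results to specific kernels.

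\section{The long-run problem via relative entropy}\label{sec2}

\subsection{Preliminaries}

The solution of \eqref{model} is
\[
X^u(t)=X(0)\Big(1-\beta\int_0^tR(r)dr\Big)+\int_0^tR(t-r)\big(\alpha u(r)dr+\sigma dW(r)\big).
\]
The first term converges as $t\to\infty$. We absorb its limit into $f$ and drop the rest, which changes the total profit by $o(T)$. After rescaling $u$, $\sigma$, $R$ and the unit of money, we may take $\alpha=1$, $a_1=\frac12$ and $\int R=1$. The following conditions hold throughout.
\begin{itemize}
\item[(A1)] $f\in C^1(\R^d)$, and $\nabla f$ is bounded and Lipschitz.
\item[(A2)] $R\in L^1(\R_+)\cap L^2(\R_+)$, $\int R=1$, and $R^*(t):=\operatorname{ess\,sup}_{r\ge t}|R(r)|$ is finite and integrable on $[t_0,\infty)$ for some $t_0>0$.
\end{itemize}
We set $R=0$ on $(-\infty,0)$ and
\[
\calM(\ell):=\int_{t_0}^\infty(t\wedge\ell)R^*(t)dt,\qquad \kappa:=\liminf_{\ell\to\infty}\frac{\calM(\ell)}{\log\ell}.
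\]
This agrees with the definition in the introduction under the next condition, which is assumed only where stated.
\begin{itemize}
\item[(A3)] $R\ge0$, and $R$ is nonincreasing on $[t_0,\infty)$.
\end{itemize}
Write $Y^u(t)=\int_0^tu(r)dr+\sigma W(t)$. The optimal profit on $[0,T]$ is
\[
V_T:=\sup_{u\in L^2_a}\E\Big[\Phi_T(Y^u)-\frac12\int_0^T|u|^2dt\Big],\qquad
\Phi_T(Y):=\int_0^Tf\Big(\int_0^tR(t-r)dY(r)\Big)dt-p\cdot Y(T).
\]

For a law $Q$ on continuous paths, let $H_T(Q)$ be the relative entropy of its increments on $[0,T]$ with respect to those of $\sigma W$. We use three known facts.
\begin{itemize}
\item[(F1)] If $G$ is a measurable functional on $C([0,T];\R^d)$ and $|G(\sigma W)|$ has all exponential moments, then \cite{BD,Ust}
\[
\Lambda(G):=\sigma^2\log\E e^{G(\sigma W)/\sigma^2}
=\sup_{u\in L^2_a}\E\Big[G(Y^u)-\frac12\int_0^T|u|^2dt\Big]
=\sup_{H_T(Q)<\infty}\big(\E_QG-\sigma^2H_T(Q)\big).
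\]
\item[(F2)] If $dY=u\,dt+\sigma dW$ on some filtered space, the law $Q$ of $Y$ satisfies $\sigma^2H_T(Q)\le\frac12\E\int_0^T|u|^2dt$. Every $Q$ with $H_T(Q)<\infty$ has such a representation in the filtration of $Y$, with equality \cite{Fol}.
\item[(F3)] On laws of paths indexed by $\R$ with stationary increments and $Y(0)=0$, the entropy rate $h(Q):=\lim_TH_T(Q)/T=\sup_TH_T(Q)/T$ is affine and has weakly compact sublevel sets. Moreover, $Th(Q)$ is the mean relative entropy of the conditional law of the increments on $[0,T]$ given the past \cite{DV1,DV2}.
\end{itemize}

\begin{remark}
The letters $c$, $C$ and $C_\eta$ denote positive constants that may change from line to line. They never depend on the length of the interval under consideration.
\end{remark}

\subsection{Stationary regimes}

\begin{definition}
A \emph{regime} is a law $Q$ with stationary increments and $h(Q)<\infty$. Its goodwill, \emph{budget} and profit are
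\[
X(t):=\int_{-\infty}^tR(t-r)dY(r),\qquad m(Q):=\E_QY(1),\qquad
\Pi_p(Q):=\E_Qf(X(0))-p\cdot m(Q)-\sigma^2h(Q).
\]
It is \emph{ergodic} if its increments are ergodic under time shifts. The set of regimes maximizing $\Pi_p$ is denoted by $\calO(p)$.
\end{definition}

Applying (F2) conditionally on the past and using (F3), we see that every regime satisfies $dY=u\,dt+\sigma dW$ for a stationary feedback $u$ with $\frac12\E|u(0)|^2=\sigma^2h(Q)$. No stationary control producing the same law is cheaper. Thus $\Pi_p(Q)$ is the mean profit per unit of time and $m(Q)=\E u(0)=\E X(0)$. For deterministic $g\in L^1\cap L^2$,
\begin{equation}\label{moment}
\Big\|\int g\,dY\Big\|_{L^2(\Omega)}\le\|g\|_1\sup_t\|u(t)\|_{L^2(\Omega)}+\sigma\sqrt d\,\|g\|_2 .
\end{equation}
The \emph{static profit} is $f(x)-p\cdot x-\frac12|x|^2$, and we denote its maximum over $x$ by $\rho_0(p)$.

\begin{proposition}\label{basic}
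\begin{itemize}
\item[1)] The limit $\rho(p):=\lim_TV_T/T$ exists, equals $\max_Q\Pi_p(Q)$ and is convex in $p$.
\item[2)] The set $\calO(p)$ is convex and compact, its extreme points are ergodic, and $\{m(Q):Q\in\calO(p)\}=-\partial\rho(p)$.
\item[3)] For each $m\in\R^d$, the function $\rho(p)+p\cdot m$ has a minimizer $p$. For this $p$, the solutions of
\begin{equation}\label{budget}
\Pi_0(Q)\to\max,\qquad m(Q)=m,
\end{equation}
exist and are exactly the elements of $\calO(p)$ with budget $m$.
\item[4)] Under \textup{(A3)}, $|\rho(p)-\rho_0(p)|\le C\sigma$, with $C$ independent of $p$ and $\sigma$.
\end{itemize}
\end{proposition}

\begin{proof}
By (F1), (F3) and \eqref{moment}, $V_T\ge T\Pi_p(Q)-o(T)$ for each regime $Q$. Conversely, take a control within $1$ of $V_T$. As $f$ is Lipschitz, it satisfies $\E\int_0^T|u|^2dt\le CT$. Repeat it independently on all intervals $[kT,(k+1)T]$, $k\in\mathbb Z$. The mean absolute contribution of the earlier periods to the goodwill, integrated over $[0,T]$, is at most
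\[
C\int_0^\infty|R(r)|\sqrt{T(r\wedge T)}\,dr+C\int_0^T\|R\mathbf 1_{[t,\infty)}\|_2\,dt=o(T).
\]
A uniform random time shift therefore gives a regime with profit at least $V_T/T-o(1)$. Hence $\rho=\sup_Q\Pi_p(Q)$, which is convex in $p$.

By \eqref{moment}, nearly optimal regimes have bounded entropy rate, locally uniformly in $p$. Approximating $R$ by step functions in \eqref{moment} shows that $\E_Qf(X(0))$ and $m(Q)$ are continuous on sublevel sets of $h$. So $\Pi_p$ is affine and upper semicontinuous there, and $\calO(p)$ is a nonempty compact face of the set of laws with stationary increments. Its extreme points are thus ergodic. Clearly $-m(Q)\in\partial\rho(p)$ for $Q\in\calO(p)$. The converse follows by compactness, since $\partial\rho(p)$ is the convex hull of the limits of gradients at nearby points. This proves 1) and 2).

The control $u=-p$ gives $\rho(p)\ge\frac12|p|^2-C(1+|p|)$, so the minimizer in 3) exists. It satisfies $-m\in\partial\rho(p)$, and 3) follows from 2). Finally, put $\bar u=\int_0^\infty R(r)u(-r)dr$. Under (A3), Jensen's inequality gives
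\begin{equation}\label{jensen}
\Pi_p(Q)\le\E\Big[f(\bar u)-p\cdot\bar u-\tfrac12|\bar u|^2\Big]+C\sigma,\qquad \E|X(0)-\bar u|\le C\sigma .
\end{equation}
This is the upper bound in 4), and constant controls give the lower bound.
\end{proof}

By item 2), $-\nabla\rho(p)$ is the long-run demand for advertising, and it jumps where $\rho$ is not differentiable.

\section{Uniqueness for responses with short memory}\label{sec3}

If two different regimes are optimal, the firm can switch between them at random times. A switch costs revenue, but its random timing lowers the entropy and hence the advertising cost. Comparing the two effects gives the following result.

\begin{theorem}\label{short}
Assume \textup{(A1)} and \textup{(A2)}, and let $\sigma>0$.
\begin{itemize}
\item[1)] If $\kappa=0$, then for each $p$ the set $\calO(p)$ consists of one ergodic regime, and $\rho\in C^1(\R^d)$.
\item[2)] If \textup{(A3)} holds and $\kappa<\infty$, any distinct ergodic $Q^0,Q^1\in\calO(p)$ satisfy $\kappa\,|m(Q^1)-m(Q^0)|^2\ge2\sigma^2$.
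\end{itemize}
\end{theorem}

\begin{proof}
Let $Y^0,Y^1$ be independent realizations of distinct ergodic $Q^0,Q^1\in\calO(p)$, with goodwills $X^0,X^1$ and budgets $m_0,m_1$. Fix $\eta\in(0,1)$ and a large $\ell$. Independently, take independent times $\tau_k$ uniform on $[2k\ell,(2k+1)\ell]$, $k\in\mathbb Z$. Put $e(t)=k\bmod2$ on $[\tau_k,\tau_{k+1})$ and $dY=dY^{e(t)}$. Let $Q$ be the law of $Y$, let $X$ be its goodwill, and let $T=4N\ell$.

\emph{Entropy.} Choose a bounded function $g$ of the increments on some interval $[0,b]$ such that $\E_{Q^0}g>0>\E_{Q^1}g$. Let $g_r$ be its value on the increments of $Y$ after time $r$. For odd (even) $k$, let $\hat\tau_k$ be the first maximizer (minimizer) of $t\mapsto\int_{2k\ell}^tg_r\,dr$ on $[2k\ell,(2k+1)\ell]$. Apply Birkhoff's theorem forwards and backwards from $\tau_k$, noting that $[\tau_k-b,\tau_k]$ contributes a bounded amount. It gives a number $r_\eta$, independent of $k$ and $\ell\ge b$, such that $|\hat\tau_k-\tau_k|\le r_\eta$ with probability at least $1-\eta$. If $\hat\tau_k$ and $\tau_k$ were independent, this probability would be at most $2r_\eta/\ell$. Their mutual information is therefore at least $(1-\eta)\log\ell-C_\eta$.

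Since the $\tau_k$ are independent, the mutual information $\mathcal I$ between $\tau=(\tau_k)$ and $Y|_{[0,T]}$ is at least $2N((1-\eta)\log\ell-C_\eta)$. We have $H_T(Q)=\E H_T(Q(\cdot\,|\,\tau))-\mathcal I$, and (F2) bounds the conditional entropy by the cost of the switched control. As both regimes are optimal, (F1) and \eqref{moment} give
\[
V_T\ge T\rho(p)+\sigma^2\mathcal I-\E\int_0^T\big(f(X^{e(t)}(t))-f(X(t))\big)dt-o(T).
\]
Let $N\to\infty$. The construction is periodic in law, so
\begin{equation}\label{balance}
2\sigma^2(1-\eta)\log\ell-C_\eta\le\E\int_{\tau_0}^{\tau_2}\big(f(X^{e(t)}(t))-f(X(t))\big)dt.
\end{equation}

\emph{Revenue.} Condition on $\tau$. By \eqref{moment}, the times in $[\tau_k,\tau_k+t_0]$ contribute $O(1)$ to \eqref{balance}. For $t\in I_k:=[\tau_k+t_0,\tau_{k+1})$ and $e=e(t)$ we have
\[
X(t)-X^e(t)=\int_{D_k}R(t-r)\,d(Y^{1-e}-Y^e)(r),\qquad D_k:=\bigcup_{j\ge0}[\tau_{k-2j-1},\tau_{k-2j}).
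\]
Put $\gamma(t)=\int_{D_k}R^*(t-r)dr$. Since $\gamma(t)\le\int_{t-\tau_k}^\infty R^*$ and $\tau_{k+1}-\tau_k\le3\ell$,
\[
\int_{I_k}\gamma\,dt\le\calM(3\ell),\qquad\int_{I_k}\gamma^2dt\le\eta\calM(3\ell)+C_\eta .
\]
By \eqref{moment}, the $L^2$ norm of $X(t)-X^e(t)$ is at most
\[
C\gamma(t)+C\sqrt{\gamma(t)R^*(t-\tau_k)}\le C\gamma(t)+CR^*(t-\tau_k).
\]
The right side of \eqref{balance} is thus at most $C\calM(3\ell)+C$, which forces $\kappa>0$. Item 1) follows from Proposition \ref{basic} and the Krein--Milman theorem.

For 2), let $Z(t)=Y^{1-e}(t)-Y^e(t)-(m_{1-e}-m_e)t$. By the mean ergodic theorem, an increment of $Z$ over an interval of length $r$ has $L^2$ norm at most $\eta r+C_\eta$. Decompose the monotone function $R(t-\cdot)$ into its level sets on each interval of $D_k$. This gives
\[
\big\|X(t)-X^e(t)-\gamma(t)(m_{1-e}-m_e)\big\|_{L^2(\Omega)}\le\eta\gamma(t)+C_\eta\sum_{j\ge0}R(t-\tau_{k-2j}).
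\]
The last sum has integral at most $1$ over $I_k$, because the points $\tau_{k-2j}$ are at least $3\ell$ apart. Adding a constant to an optimal control cannot increase the profit, whence $\E\nabla f(X^e(t))=p+m_e$. The number $\E\int_{I_k}\gamma\,dt$ does not depend on $k$, and
\[
(p+m_0)\cdot(m_1-m_0)+(p+m_1)\cdot(m_0-m_1)=-|m_1-m_0|^2.
\]
Taylor's formula therefore bounds the right side of \eqref{balance} by $(|m_1-m_0|^2+C\eta)\calM(3\ell)+C_\eta$. Divide by $\log\ell$, take the lower limit, and let $\eta\to0$.
\end{proof}

\section{Coexistence for responses with long memory}\label{sec4}

In this section we assume (A1)--(A3) and the following condition.
\begin{itemize}
\item[(A4)] The set $S$ of maximizers of the static profit at a price $p_*$ is finite and $|S|\ge2$. If $|S|\ge3$, then $R$ is convex on $[t_0,\infty)$.
\end{itemize}
Up to and including Theorem \ref{long} we also assume $\kappa>0$. We first modify $\Phi_n$ near the ends of $[0,n]$ so that they favour no point of $S$. We then study the effect of removing a block of time, bound the surface free energy, and return to optimal regimes.

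\subsection{A functional with free boundary conditions}

Since $\E X(0)=m(Q)$, we may subtract an affine function from $f$ and assume $p_*=0$ and $\rho_0(0)=0$. Then
\[
f(x)=\tfrac12|x|^2-U(x),\qquad U\ge0,\qquad\{U=0\}=S,\qquad\nabla f(s)=s\quad(s\in S).
\]
The change of time unit $Y\mapsto Y(T_0\,\cdot)/T_0$ replaces $R$ by $T_0R(T_0\,\cdot)$ and $\sigma$ by $\sigma/\sqrt{T_0}$. It preserves budgets, profits, ergodicity, the law of $X(0)$ and the condition $\kappa>0$. Taking $T_0$ large, we may assume $t_0=1$. Put
\[
J_k:=R(k-1)\ \ (k\ge2),\qquad J_1:=2J_2,\qquad\bar J_k:=\sum_{j\ge k}J_j,\qquad\bar R(t):=\int_t^\infty R .
\]
The sequence $J$ is positive and nonincreasing, and it is convex if $|S|\ge3$. The number $\eta_0:=\bar J_1+\int_0^1\bar R$ tends to $0$ as $T_0\to\infty$. We fix $T_0$ so that $\eta_0$ is as small as Proposition \ref{removal} requires, a condition involving only $f$ and $S$. Define
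\begin{equation}\label{Gamma}
M(n):=\sum_{j=1}^n\bar J_j=\sum_{k\ge1}(k\wedge n)J_k,\qquad
\Gamma(\ell,k):=\sum_{i=1}^\ell\sum_{j=1}^kJ_{i+j-1}=M(\ell)+M(k)-M(\ell+k).
\end{equation}
Then $M(n)=o(n)$, and $M(n)\ge c\log n$ because $\kappa>0$.

For a path $\omega$ on $[0,1]$ with $\omega(0)=0$, put $\xi_k\omega(t)=\int_0^1R(k+t-r)d\omega(r)$ for $t\in[0,1]$ and $k\ge0$. For $k\ge2$ this is defined by integration by parts, while $\xi_0\omega$ and $\xi_1\omega$ are stochastic integrals. We call the triple $(\omega,\xi_0\omega,\xi_1\omega)\in C\times L^1\times L^1$ a \emph{cell}, denote it again by $\omega$, and give it the sum $\|\omega\|$ of the three norms. If $\omega=\int v$, then $\|\omega\|\le2\|v\|_{L^2}$. The cell $\bar x$ of the path $t\mapsto tx$ satisfies $|x|\le\|\bar x\|\le2|x|$ and $\sum_k\xi_k\bar x=x$. Integration by parts gives, for $k\ge1$,
\begin{equation}\label{nu}
\|\xi_k\omega-J_k\omega(1)\|_1\le\nu_k\|\omega\|,\qquad\sum_{j\ge k}\nu_j\le CJ_k,
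\end{equation}
where $\nu_1=1+J_1$ and $\nu_k=2(J_k-J_{k+2})$ for $k\ge2$. In particular $\|\xi_k\|\le CJ_k$.

A path $Y$ on $[0,n]$ is a \emph{word} of cells $\omega_j=Y(j-1+\cdot)-Y(j-1)$, $1\le j\le n$. For $Y=\sigma W$ the cells are independent and identically distributed. Let $c_j\in S$ minimize $\|\omega_j-\bar c_j\|$, with a fixed rule for ties, and put
\[
\phi_j:=\|\omega_j-\bar c_j\|,\quad y_j:=\omega_j(1),\quad b_j:=\bar J_j+\bar J_{n+1-j},\quad
x_j:=c_j+\sum_{i=1}^j\xi_{j-i}(\omega_i-\bar c_j).
\]
Thus $x_j$ is the goodwill on $[j-1,j]$, computed as if advertising had run at rate $c_j$ before time $0$. With a constant $A\ge1$ to be fixed after Proposition \ref{removal}, define
\begin{equation}\label{Psi}
\Psi_n:=\sum_{j=1}^n\Big(\int_0^1f(x_j(t))dt-p\cdot y_j+2Ab_j\phi_j\Big)-\frac12\sum_{i<j}J_{j-i}\big(|c_i|^2-|c_j|^2\big).
\end{equation}
The sum over $i<j$ equals $\sum_j|c_j|^2(\bar J_j-\bar J_{n+1-j})$. The \emph{surface free energy} is
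\[
\zeta_n:=\Lambda(\Psi_n)-n\rho(p),\qquad\zeta_0:=0 .
\]

\begin{proposition}\label{bulk}
For fixed $\sigma$ and $p$ we have $\limsup_n\zeta_n/n\le0$. For every regime $Q$, $\E_Q\Psi_n/n\to\Pi_p(Q)+\sigma^2h(Q)$.
\end{proposition}

\begin{proof}
The function $x_j$ differs from the goodwill appearing in $\Phi_n$ by $c_j\bar R(j-1+\cdot)$. Hence $|\Psi_n-\Phi_n|\le C\sum_jb_j(1+\|\omega_j\|)$. For a control with $\|u\|^2:=\E\int_0^n|u|^2dt$, this gives $\E|\Psi_n-\Phi_n|\le o(n)+o(\sqrt n)\|u\|$. Also $\E|\Phi_n|\le Cn+C\sqrt n\|u\|$, so only controls with $\|u\|^2\le Cn$ matter in (F1). Therefore $\Lambda(\Psi_n)=V_n+o(n)$. The same comparison and \eqref{moment} prove the second claim.
\end{proof}

Put $\chi_j:=\phi_j+\mathbf 1\{j<n,\ c_j\ne c_{j+1}\}$. The next result controls words of a fixed length.

\begin{proposition}\label{small}
For each $\eta>0$ there are $\lambda_\eta\in(0,1]$ and $C_\eta$ such that, for every $n\ge1$ and $\lambda\in[0,\lambda_\eta]$,
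\[
\limsup_{\sigma\to0,\ p\to0}\Big[\Lambda\Big(\Psi_n+\lambda\sum_j\chi_j\Big)-n\rho(p)\Big]\le\eta M(n)+\eta\lambda n+C_\eta .
\]
\end{proposition}

\begin{proof}
We have $\rho(p)\to0$ by Proposition \ref{basic}. The functional has linear growth in the cells, and it becomes upper semicontinuous if we maximize over all choices of nearest points $c_j$. Apply Schilder's theorem for Gaussian measures on a separable Banach space and Varadhan's upper bound \cite{DS}. It then suffices to bound $\Psi_n+\lambda\sum\chi_j-\frac12\int_0^n|v|^2$ for $p=0$, $Y=\int v$, $v\in L^2$, and any choice of nearest points.

Let $c(t)=c_j$ on $(j-1,j]$. The functions $x_j$ join to form $x(t)=\int_0^tR(t-r)v(r)dr+\bar R(t)c(t)$. This is an average with total weight $1$, whose variance is
\[
N(t):=\int_0^tR(t-r)|v(r)-x(t)|^2dr+\bar R(t)|c(t)-x(t)|^2 .
\]
By Fubini's theorem,
\[
\int_0^n|x|^2dt=\int_0^n\big(1-\bar R(n-t)\big)|v|^2dt+\int_0^n\bar R(t)|c|^2dt-\int_0^nN\,dt .
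\]
Since $|\bar J_j-\int_{j-1}^j\bar R|\le CJ_j$, we obtain
\[
\Psi_n-\frac12\int_0^n|v|^2dt\le C+2A\sum_jb_j\phi_j+\frac12\int_0^n\bar R(n-t)\big(|c|^2-|v|^2\big)dt-\int_0^n\Big(U(x)+\frac N2\Big)dt .
\]
Write $|c|^2-|v|^2=2c\cdot(c-v)-|c-v|^2$ and integrate the linear term by parts on each cell. The right side is then at most $C+C\sum_jb_j\phi_j-\mathcal D$, where
\[
\mathcal D:=\int_0^n\Big(U(x)+\frac N2+\frac12\bar R(n-t)|v-c|^2\Big)dt .
\]

We claim that
\begin{equation}\label{coercive}
\sum_j\big((\chi_j-\eta)^+\big)^2\le C_\eta(1+\mathcal D).
\end{equation}
The last three terms are controlled because $\bar R(3)>0$. Let $j\le n-3$ and $t\in(j+2,j+3)$. Then $N(t)\ge R(4)\int_{j-1}^{j+1}|v(r)-x(t)|^2dr$. So, if $s\in S$ is nearest to $x(t)$, both $\omega_j$ and $\omega_{j+1}$ lie within $C(\sqrt{N(t)}+|x(t)-s|)$ of $\bar s$. As $S$ is finite, $\chi_j$ obeys a bound of the same form. Moreover, $((\operatorname{dist}(x,S)-\eta)^+)^2\le C_\eta U(x)$ for every $\eta>0$, because $U$ is continuous, positive off $S$ and grows quadratically. Integrating in $t$ and summing in $j$ proves \eqref{coercive}.

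By \eqref{coercive} and Young's inequality, the quantity to be bounded is at most
\[
C+\eta\sum_j(Cb_j+\lambda)+C_\eta\sum_j(Cb_j+\lambda)^2 .
\]
Here $\sum b_j=2M(n)$, and $\sum b_j^2=o(M(n))$ because $\bar J_j\to0$ and $M(n)\to\infty$. Taking $\lambda_\eta$ small and renaming $\eta$ completes the proof.
\end{proof}

\subsection{Removal of a block}

Split $\{1,\dots,n\}$ into consecutive intervals $L,B,D$, where $|B|=\ell$ and $0<\ell<n$. One of $L$ and $D$ may be empty. Remove $B$, close the gap, and put
\[
\Delta:=\Psi_n(\omega)-\Psi_\ell(\omega_B)-\Psi_{n-\ell}(\omega_{L\cup D}).
\]
For $i<j$, the coupling lost in this operation is
\[
\tJ_{ij}=\tJ_{ji}:=\begin{cases}J_{j-i}&\text{if exactly one of $i,j$ lies in $B$},\\ J_{j-i}-J_{j-i-\ell}&\text{if $i\in L$ and $j\in D$},\\0&\text{otherwise}.\end{cases}
\]
Let $w_i=\sum_{j\notin B}J_{|i-j|}$ for $i\in B$ and $w_i=\sum_{j\in B}J_{|i-j|}$ for $i\notin B$. By telescoping,
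\begin{equation}\label{telescope}
\sum_{j\in D}|\tJ_{ij}|\le w_i\quad(i\in L),\qquad\sum_{i\in L}|\tJ_{ij}|\le w_j\quad(j\in D).
\end{equation}
Finally, set $e_{ij}:=\frac12|c_i-c_j|^2$ and $P_{ij}:=e_{ij}+2A(\phi_i+\phi_j)$.

\begin{proposition}\label{removal}
If $\eta_0$ is small enough, there is a constant $C_1$, independent of $A$, $\sigma$, $p$, $n$ and $B$, such that
\[
\Big|\Delta+\sum_{i<j}\tJ_{ij}P_{ij}\Big|\le\frac1{100}\sum_{i<j}|\tJ_{ij}|e_{ij}+C_1\sum_iw_i\phi_i+C_1 .
\]
\end{proposition}

\begin{proof}
Let $x_j'$ be the function $x_j$ computed in the new word containing cell $j$. Write
\[
x_j-x_j'=\delta_j+r_j,\qquad\delta_j:=\sum_{i<j}\tJ_{ij}(c_i-c_j).
\]
The remainder $r_j$ comes from replacing $\xi_k\omega$ by $J_k\omega(1)$, and then $y_i$ by $c_i$. The first replacement concerns a cell $i\in L\cup B$ only if a later part exists. If that part begins at $i+k$, then \eqref{nu} bounds the total contribution of cell $i$ by $CJ_k(1+\phi_i)$, and $J_k\le w_i$. The second replacement costs at most $2\sum w_i\phi_i$ by \eqref{telescope}. Hence $\sum_j\|r_j\|_1\le C+C\sum_iw_i\phi_i$.

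Since $\nabla f(c_j)=c_j$,
\begin{equation}\label{taylor}
\Big|\int_0^1\big(f(x_j)-f(x_j')\big)dt-c_j\cdot\delta_j\Big|\le C\|r_j\|_1+\operatorname{Lip}(\nabla f)\,|\delta_j|\big(|\delta_j|+\|x_j'-c_j\|_1\big).
\end{equation}
Let $w_j^-$ be the part of the sum $w_j$ coming from indices to the left of $j$. We have $|\delta_j|\le2\operatorname{diam}(S)w_j^-$ and
\[
|\delta_j|+\|x_j'-c_j\|_1\le2\operatorname{diam}(S)\eta_0+\sum_i\|\xi_{k(i,j)}\|\phi_i .
\]
Here $i\le j$ runs over the new word containing $j$, and $k(i,j)$ is the distance in that word. As $S$ is finite, $\sum_j|\delta_j|\le C_S\sum_{i<j}|\tJ_{ij}|e_{ij}$ with $C_S$ depending only on $S$. So the term with $\eta_0$ contributes at most $\frac1{100}\sum|\tJ_{ij}|e_{ij}$ to the sum of \eqref{taylor} over $j$, once $\eta_0$ is small in terms of $f$ and $S$.

For the other term we need $\sum_jw_j^-\|\xi_{k(i,j)}\|\le Cw_i$. If $j\ge i$ lies in the same part as $i$, then $w_j^-\le w_i$, and $\sum_k\|\xi_k\|<\infty$. It remains to treat $i\in L$ and $j\in D$. Write $j=|L|+\ell+1+t$ with $t\ge0$, and put $k=|L|+1-i$. The corresponding sum is at most
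\[
C\sum_{t\ge0}J_{k+t}\sum_{q=t+1}^{t+\ell}J_q\le C\bar J_1w_i ,
\]
because each $q$ occurs for at most $\ell$ values of $t$, and any $\ell$ of the numbers $J_{k+t}$ add up to at most $w_i$.

Finally, $c_j\cdot(c_i-c_j)=-e_{ij}+\frac12(|c_i|^2-|c_j|^2)$, and the last sum in \eqref{Psi} cancels the second term. The terms with $p$ cancel as well. Since $b_i=2\bar J_1-\sum_{j\ne i}J_{|i-j|}$, the terms with $A$ contribute exactly $-2A\sum_{i<j}\tJ_{ij}(\phi_i+\phi_j)$ to $\Delta$.
\end{proof}

From now on $A:=1+100C_1$. For a simple cut, that is, for $L=\emptyset$, the proposition gives
\begin{equation}\label{cut}
-2\sum_{i\le\ell<j}J_{j-i}P_{ij}-C_1\le\Delta\le-\frac12\sum_{i\le\ell<j}J_{j-i}P_{ij}+C_1 .
\end{equation}

We next identify blocks whose removal is profitable. Let $\underline a$ and $\overline a$ be the least and the greatest value of $\frac12|s-s'|^2$ over distinct $s,s'\in S$, and put
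\[
\theta:=\frac{\underline a}{48},\qquad\theta':=\min\Big(\frac1{|S|},\frac\theta{4\overline a}\Big),\qquad\eps_0:=\min\Big(\frac\theta2,\frac{\underline a\,\theta'^2}8\Big).
\]
For a given $s\in S$, the deviation of cell $i$ from $s$ is $a_i:=\frac12|c_i-s|^2+A\phi_i$.

\begin{definition}
A nonempty interval $B\subset\{1,\dots,n\}$ is an \emph{$s$-excursion} if the mean of $a$ is at least $\theta$ on every initial and every final segment of $B$, and at most $2\theta$ on every interval of $\{1,\dots,n\}\setminus B$ adjacent to $B$.
\end{definition}

We will use summation by parts in the following form. If the mean of a sequence over every segment starting at a given end of an interval is at least (at most) some number, then so is its average against any nonnegative weights that do not increase away from that end.

\begin{proposition}\label{blocks}
\begin{itemize}
\item[1)] If $c_j\ne s$, there is an $s$-excursion $B$ with $\theta|I|\le\sum_{i\in B}a_i$, where $I$ is the smallest interval containing $B$ and $j$.
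\item[2)] Removing an $s$-excursion of length $\ell<n$ gives $\Delta\le C_1-\eps_0\Gamma(\ell,n-\ell)$.
\item[3)] If every $s\in S$ occurs fewer than $(1-\theta')n$ times among $c_1,\dots,c_n$, then the same inequality holds for a simple cut at some $\ell$ with $\ell\wedge(n-\ell)\ge\theta'n/9$.
\end{itemize}
\end{proposition}

\begin{proof}
1) Maximize $\sum_{i\in B}(a_i-\theta)-\theta|I|$ over nonempty intervals $B$. The choice $B=\{j\}$ shows that the maximum is positive. Deleting an initial or final segment does not enlarge $I$, and adding $k$ adjacent sites enlarges it by at most $k$. All the required properties follow.

2) Let $\Sigma=\sum_{i\in B}w_ia_i$. Summation by parts, from each end of $B$ inwards and outwards, gives
\[
\Sigma\ge\theta\sum_{i\in B}w_i,\qquad\sum_{j\notin B}J_{|i-j|}a_j\le2\theta w_i\quad(i\in B),\qquad\sum_{j\notin B}w_ja_j\le2\Sigma .
\]
We have $e_{ij}\le2(a_i+a_j)$. So, by \eqref{telescope}, the error in Proposition \ref{removal} is at most $\frac1{20}\sum_{i=1}^nw_ia_i+C_1\le\frac3{20}\Sigma+C_1$. Now write
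\[
P_{ij}=(a_i+A\phi_i)+(a_j+A\phi_j)-(c_i-s)\cdot(c_j-s).
\]
The row sum $\sum_{j\ne i}\tJ_{ij}$ equals $w_i$ for $i\in B$ and is nonnegative otherwise. The first two terms thus contribute at most $-\Sigma$ to $-\sum\tJ_{ij}P_{ij}$.

For the third term use $|c_i-s||c_j-s|\le2a_ia_j/\underline a$. Pairs with one index in $B$ contribute at most $4\theta\Sigma/\underline a$. If $|S|=2$, pairs in $L\times D$ contribute a nonpositive amount, because $\tJ_{ij}\le0$ and the scalar product is nonnegative. If $|S|\ge3$, convexity makes $|\tJ_{ij}|$ nonincreasing in $j\in D$. Then $\sum_{j\in D}|\tJ_{ij}|a_j\le2\theta w_i$ for $i\in L$, and these pairs contribute at most $8\theta\Sigma/\underline a$. Since $12\theta/\underline a=\frac14$, we obtain $\Delta\le C_1-\Sigma/2$. It remains to note that
\[
\sum_{i\in B}w_i=\Gamma(\ell,|L|)+\Gamma(\ell,|D|)\ge\Gamma(\ell,n-\ell).
\]

3) Here $n\ge2$. Let $z_i$ be the indicator that $c_i$ equals the most frequent value. Its mean $\bar z$ lies in $[\theta',1-\theta']$. Put $Z(k)=\sum_{i\le k}(z_i-\bar z)$. Replacing $z$ by $1-z$ if necessary, assume $Z(\lfloor n/2\rfloor)\ge0$. Let $\ell$ maximize $Z(k)+\frac{\theta'}2\min(k,n-k)$ over $0\le k\le n$. The maximum is at least $\theta'n/6$ and $Z(k)\le\min(k,n-k)$, so $\ell\wedge(n-\ell)\ge\theta'n/9$. By maximality, $z$ has mean at least $\theta'/2$ on each interval ending at $\ell$, and $1-z$ has mean at least $\theta'/2$ on each interval starting at $\ell+1$. As $P_{ij}\ge\underline a\,z_i(1-z_j)$, two summations by parts and \eqref{cut} finish the proof.
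\end{proof}

\subsection{A bound on the surface free energy}

The following estimate is uniform in the length of the word. It is the only place where we use the logarithmic growth of $M$, rather than just $M(n)\to\infty$.

\begin{proposition}\label{surface}
For each $\eps\in(0,\eps_0]$ there are $n_0$ and $\delta>0$ such that $\zeta_n\le\eps M(n)$ whenever $n\ge n_0$, $0<\sigma\le\delta$ and $|p|\le\delta$.
\end{proposition}

\begin{proof}
We prove the stronger bound
\begin{equation}\label{target}
\zeta_n\le g(n):=\eps M(n)-C_1-1-3\sigma^2\log n,\qquad n\ge n_0 .
\end{equation}

\emph{Choice of constants.} With $C_\eta$ and $\lambda_\eta$ from Proposition \ref{small}, choose $n_0$ so that $C_{\eps/4}+C_1+2\le\frac\eps4M(n_0)$. Put
\[
N:=\frac{2\overline a}\theta,\qquad\gamma_0:=\min\Big(\frac\theta{2A},\frac1{Nn_0+1}\Big).
\]
Choose $\gamma\in(0,\gamma_0/2)$ with $A\gamma+4\overline a\gamma/\gamma_0\le\eps/64$. Let $\eta=\gamma/4$ and $\lambda=\lambda_\eta$. Since $M(r)=o(r)$, there is an integer $r_0$ with
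\begin{equation}\label{r0}
\eta M(r_0)+C_\eta+C_1+2\le\lambda\gamma r_0/8 .
\end{equation}
Next take $n_1\ge\max(r_0,9n_0/\theta')$ with $\frac\eps4r_0\bar J_1+C_1+1\le\frac\eps4M(n_1)$. The number $\delta$ is chosen last, in terms of all these constants.

As $M(n)\ge c\log n$, for small $\delta$ we have $g(n)\ge\frac\eps2M(n)$ for all $n\ge n_0$. By Proposition \ref{small}, we may also assume that $\zeta_n\le\frac\eps2M(n\vee n_0)$ for the finitely many $n\le n_1$.

Suppose that \eqref{target} fails, and let $n$ be the first length at which it does. Then $n>n_1$. Let $\mu$ be the probability measure with density proportional to $e^{\Psi_n/\sigma^2}$ with respect to the law of $\sigma W$. Fix an interval $B$ of length $\ell\in[n_0,n-n_0]$. Under the law of $\sigma W$, the two words obtained by removing $B$ are independent. Hence the event $F=\{\Delta\le C_1-\eps\Gamma(\ell,n-\ell)\}$ satisfies
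\[
\sigma^2\log\mu(F)\le\zeta_\ell+\zeta_{n-\ell}-\zeta_n+C_1-\eps\Gamma(\ell,n-\ell)\le-1+3\sigma^2\log\frac n{\ell(n-\ell)}.
\]
The second inequality uses the minimality of $n$ and \eqref{Gamma}. Thus
\begin{equation}\label{peierls}
\mu(F)\le8e^{-1/\sigma^2}\big(\ell\wedge(n-\ell)\big)^{-3}.
\end{equation}

\emph{Step 1: one state prevails.} Sum \eqref{peierls} over simple cuts and use item 3) of Proposition \ref{blocks}. With $\mu$-probability at least $1-Ce^{-1/\sigma^2}$, some $s\in S$ occurs at least $(1-\theta')n$ times.

\emph{Step 2: local defects are rare.} For $1\le r\le n$ we have $\zeta_{n-r}\le\zeta_n+3\sigma^2\log(r+1)$. This follows from minimality if $n-r\ge n_0$, and from $\zeta_{n-r}\le\frac\eps2M(n_0)\le g(n)$ otherwise.

For $r\ge r_0$, cut the first $r$ cells into $k\le2r/r_0$ words of length at most $r_0$, leaving a word of length $n-r$. By \eqref{cut}, $\Psi_n$ exceeds the sum of the functionals of these words by at most $kC_1$. Each cut also loses at most $1$ from $\sum\chi_j$. Chebyshev's inequality, Proposition \ref{small} for lengths up to $r_0$, and \eqref{r0} give, for small $\delta$,
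\begin{align*}
\sigma^2\log\mu\Big(\sum_{j\le r}\chi_j>\gamma r\Big)
&\le-\lambda\gamma r+\eta\lambda r+k\big(\eta M(r_0)+C_\eta+C_1+2\big)+\zeta_{n-r}-\zeta_n\\
&\le-\lambda\gamma r/2+3\sigma^2\log(r+1).
\end{align*}
The same bound holds for the last $r$ cells. The sum of these probabilities over $r$ tends to $0$ with $\sigma$, uniformly in $n$.

Together with Step 1, this yields $s\in S$ and an event $E$ with $\mu(E)\ge1/(2|S|)$ on which two properties hold: $s$ occurs at least $(1-\theta')n$ times, and $\chi$ has mean at most $\gamma$ on every initial and final segment of length at least $r_0$. On $E$ we have $\sum_ia_i\le(\overline a\theta'+A\gamma)n\le\theta n/2$. So all $s$-excursions have length at most $n/2$.

\emph{Step 3: both ends are almost pure.} Call a site $j$ \emph{covered} if there is an $s$-excursion $B$ with $n_0\le|B|\le n/2$ and $|I|\le N|B|$, where $I$ is the smallest interval containing $B$ and $j$. There are at most $2N\ell$ candidates of length $\ell$. By item 2) of Proposition \ref{blocks} and \eqref{peierls}, each site is covered with probability at most $Ce^{-1/\sigma^2}$.

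Suppose that $E$ occurs, $c_j\ne s$, and $j$ is not covered. Take $B$ and $I$ from item 1) of Proposition \ref{blocks}. If $|I|>N|B|$, then
\[
A\sum_{i\in B}\phi_i\ge\theta|I|-\overline a|B|\ge\theta|I|/2 .
\]
Otherwise $|B|<n_0$ and $|I|\le Nn_0$. A site $i$ adjacent to $B$ has $a_i\le2\theta<\underline a$, so $c_i=s$ and $c$ is not constant on $I\cup\{i\}$. In both cases, $j$ lies in an interval on which $\chi$ has mean at least $\gamma_0$.

Let $r_0\le r\le n$. Since $2\gamma<\gamma_0$, any such interval meeting $[1,r]$ is contained in $[1,2r]$. The union of these intervals has a subcover in which each site belongs to at most two intervals, so it has at most $4\gamma r/\gamma_0$ sites. For small $\delta$ we conclude that
\[
\E_\mu\Big[\sum_{j\le r}a_j\,\Big|\,E\Big]\le\Big(A\gamma+\frac{4\overline a\gamma}{\gamma_0}+Ce^{-1/\sigma^2}\Big)r\le\frac\eps{32}r .
\]
For all $r\le n$ the left side is therefore at most $\frac\eps{32}(r+r_0)$. The same holds at the other end. Summing by parts,
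\begin{equation}\label{pure}
\E_\mu\Big[\sum_{j=1}^nb_ja_j\,\Big|\,E\Big]\le\frac\eps{16}\big(M(n)+r_0\bar J_1\big).
\end{equation}

\emph{Step 4: gluing.} Concatenate $k$ words of length $n$. By the lower bound in \eqref{cut} and $P_{ij}\le2(a_i+a_j)$, the functional $\Psi_{kn}$ is at least the sum, over the $k$ words, of $\Psi_n-4\sum_jb_ja_j-C_1$. Restrict each word to $E$ and apply Jensen's inequality and \eqref{pure}. This gives
\[
\frac{\zeta_{kn}}k\ge\zeta_n-\sigma^2\log(2|S|)-\frac\eps4\big(M(n)+r_0\bar J_1\big)-C_1 .
\]
Let $k\to\infty$. By Proposition \ref{bulk} and the choice of $n_1$, for small $\delta$ we get $\zeta_n\le\frac\eps2M(n)\le g(n)$. This contradicts the choice of $n$.
\end{proof}

\subsection{Structure of the optimal regimes}

We can now prove the main result.

\begin{theorem}\label{long}
Assume \textup{(A1)--(A4)} and $\kappa>0$. For every $\eps>0$ there is $\delta>0$ with the following property. If $0<\sigma\le\delta$ and $|p-p_*|\le\delta$, then for each ergodic $Q\in\calO(p)$ there is $s\in S$ such that
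\[
|m(Q)-s|\le\E_Q|X(0)-s|\le\eps .
\]
\end{theorem}

\begin{proof}
We keep the normalizations above, take $\eps\le\eps_0$ and $\delta$ as in Proposition \ref{surface}, and prove the bound with $C\eps$ in place of $\eps$. The constant $C$ will not depend on $\eps$, $\sigma$, $p$ or $Q$.

By (F1) and (F3), $\E_Q\Psi_n\le n\rho(p)+n\sigma^2h(Q)+\zeta_n$. Cut a word of length $qn$ into $q$ words of length $n$, apply the upper bound in \eqref{cut}, and take expectations. Dividing by $q$ and letting $q\to\infty$, we get from Proposition \ref{bulk}
\[
n\rho(p)+n\sigma^2h(Q)\le\E_Q\Psi_n+C_1-\frac12\sum_{k\ge1}(k\wedge n)J_k\,\E_QP_{0k}.
\]
Hence, for $n\ge n_0$,
\begin{equation}\label{order}
\sum_{i=1}^n\sum_{k\ge i}J_k\,\E_QP_{0k}\le2\eps M(n)+2C_1 .
\end{equation}

Write $m=m(Q)$ and $D_0=\E_Q[\phi_0+|c_0-m|]$. Since $|y_k-c_k|\le\phi_k$, we have $P_{0k}\ge c(\phi_0+|c_0-y_k|)$ with $c$ depending only on $S$. By the mean ergodic theorem, $\E_Q|\sum_{k\in I}(y_k-m)|\le\eta|I|+C_\eta$ for every $\eta>0$ and every interval $I$, where $C_\eta$ may depend on $Q$. Therefore $\sum_{k\in I}\E_QP_{0k}\ge c(D_0-\eta)|I|-C_\eta$. Summation by parts bounds the left side of \eqref{order} from below by $c(D_0-\eta)M(n)-C_\eta\bar J_1$. Letting $n\to\infty$ and then $\eta\to0$ gives $D_0\le2\eps/c$.

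Let $s\in S$ be nearest to $m$. Then $|m-s|\le D_0$ and $\E_Q\|\omega_0-\bar s\|\le4D_0$. By stationarity,
\[
\E_Q|X(0)-s|=\E_Q\Big\|\sum_{k\ge0}\xi_k(\omega_{-k}-\bar s)\Big\|_1\le CD_0\le C\eps .\qedhere
\]
\end{proof}

Combining this with Theorem \ref{short} gives an exact criterion.

\begin{theorem}\label{dichotomy}
Assume \textup{(A1)--(A4)} and fix $m\in\operatorname{conv}S\setminus S$. For all sufficiently small $\sigma>0$, the following are equivalent:
\begin{itemize}
\item[a)] $\kappa=0$;
\item[b)] the optimal regime is unique at every price;
\item[c)] $\rho$ is differentiable on $\R^d$;
\item[d)] the budget problem \eqref{budget} has an ergodic solution.
\end{itemize}
If $\kappa=0$, the solution of \eqref{budget} satisfies $\E\operatorname{dist}(X(0),S)\to0$ as $\sigma\to0$. If $\kappa>0$ and $S$ is affinely independent, there are prices $p_\sigma\to p_*$ and, for every $s\in S$, ergodic regimes $Q_\sigma^s\in\calO(p_\sigma)$ with $\E_{Q^s_\sigma}|X(0)-s|\to0$ as $\sigma\to0$.
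\end{theorem}

\begin{proof}
Let $p_\sigma$ minimize $\rho(p)+p\cdot m$. We first show that $p_\sigma\to p_*$. Write $m=\sum_s\lambda_ss$ as a convex combination. For any $p$,
\[
\rho_0(p)+p\cdot m\ge\sum_s\lambda_s\Big(f(s)-\frac12|s|^2\Big)=\rho_0(p_*)+p_*\cdot m .
\]
Equality requires some $s\in S$ to maximize the static profit at $p$, and then $p=\nabla f(s)-s=p_*$. So the coercive convex function $\rho_0(p)+p\cdot m$ has the unique minimizer $p_*$, and item 4) of Proposition \ref{basic} gives $p_\sigma\to p_*$.

If $\kappa=0$, then b), c) and d) follow from Theorem \ref{short} and Proposition \ref{basic}. Apply \eqref{jensen} at $p_\sigma$ to the solution of \eqref{budget}. It shows that the mean static profit of $\bar u$ at $p_*$ tends to $\rho_0(p_*)$, and hence $\E\operatorname{dist}(X(0),S)\to0$.

Let $\kappa>0$. By Theorem \ref{long}, the budgets of the ergodic elements of $\calO(p_\sigma)$ approach $S$ uniformly as $\sigma\to0$. For small $\sigma$ none of them equals $m$, so d) fails. Since $\calO(p_\sigma)$ contains both an ergodic regime and a regime with budget $m$, b) and c) fail too.

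Finally, let $S$ be affinely independent and apply the above with $m$ equal to its barycentre. By the Krein--Milman theorem, $m$ lies in the closed convex hull of the budgets of the ergodic elements of $\calO(p_\sigma)$. It has positive distance from the convex hull of every proper subset of $S$. So, for small $\eps$ and $\sigma$, every $s\in S$ must occur in Theorem \ref{long}.
\end{proof}

\begin{remark}
For $\kappa=0$ and small $\sigma$, the goodwill in the solution of \eqref{budget} is concentrated near $S$ but has mean $m\notin S$. By ergodicity, almost every path spends a positive fraction of time near each of at least two points of $S$. This is the recurrent pulsing mentioned in the abstract. For $\kappa>0$, the optimum can only be attained by a lottery, drawn once and for all, among regimes that each concentrate near one point.
\end{remark}

\begin{remark}
We do not prove that there is only one ergodic optimal regime near each $s$, and the admissible noise level is not explicit. The method needs the quadratic cost, unconstrained controls and a common kernel for control and noise, all of which enter through (F1).
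\end{remark}

\section{Examples}\label{sec5}

In the examples $\beta>0$, and $f$ is written in the normalized units of Section \ref{sec2}.

\begin{example}[\emph{S-shaped revenue}]
Let $d=1$ and $f(x)=a/(1+e^{-(x-x_0)})$ with $a>6\sqrt3$. The set $\{f''>1\}$ is a nonempty bounded interval, so $f(x)-x^2/2$ is successively concave, convex and concave. It has a unique double supporting line, whose slope $p_*$ satisfies (A4) with $|S|=2$.
\end{example}

\begin{example}[\emph{completely monotone kernels}]
Let $K\in L^2_{\rm loc}$ be completely monotone and nonzero. Then $R$ is completely monotone and integrable, with $0\le R\le K$ \cite[Chapter 5]{GLS}. So all our conditions on $R$ hold after normalization. The Laplace transforms satisfy $1/\widehat R=\beta+1/\widehat K$, and $t\wedge\ell$ is comparable to $\ell(1-e^{-t/\ell})$. Hence, with the convention $1/\infty=0$,
\[
\kappa>0\iff\liminf_{\lambda\downarrow0}\frac{1/\widehat K(\lambda)-1/\widehat K(0)}{\lambda\log(1/\lambda)}>0 .
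\]
For $K(t)=(1+t)^{-\gamma}$, the order of $\calM(\ell)$ is as follows:
\[
\begin{array}{c|c|c|c|c|c}
\gamma&[0,1)&1&(1,2)&2&(2,\infty)\\\hline
\calM(\ell)&\ell^\gamma&\ell/\log\ell&\ell^{2-\gamma}&\log\ell&1
\end{array}
\]
So $\kappa>0$ exactly when $0<\gamma\le2$. The case $\gamma=0$ is the classical Nerlove--Arrow dynamics. All these kernels are smooth, so the long-run behaviour is not determined by the H\"older exponent, which governs the approximation error in \cite{GY}.
\end{example}

\begin{example}[\emph{fractional and gamma kernels}]
Let $K(t)=t^b$. For $-\frac12<b<0$, the previous example gives $\kappa=\infty$. For $0\le b<1$,
\[
R(t)=\Gamma(b+1)\,t^bE_{b+1,b+1}\big(-\beta\Gamma(b+1)t^{b+1}\big)=O(t^{-2-b}),\qquad t\to\infty,
\]
where $\Gamma$ now denotes the gamma function and $E$ the Mittag-Leffler function. This response may change sign, but (A2) holds and $\kappa=0$, so Theorem \ref{short} applies. The same is true of $K(t)=e^{-t}t^b$ with $0\le b<1$, whose response is $e^{-t}R(t)$. In particular, the kernels $t^{0.3}$ and $e^{-t}t^{0.3}$ simulated in \cite{GY} give a unique optimal regime for every revenue satisfying (A1).
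\end{example}

\begin{remark}
By \eqref{moment}, the value $\rho(p)$ is continuous in $R\in L^1\cap L^2$. It can therefore be approximated using responses that are finite sums of decaying exponentials, that is, by stable finite-dimensional Markovian lifts. Each such lift has $\kappa=0$, a unique optimal regime and a continuous demand. In the setting of Theorem \ref{dichotomy} with $\kappa>0$, these lifts recover the optimal value in the limit, but none of them exhibits the coexistence of regimes or the jump in demand.
\end{remark}

\end{document}
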